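# A short convergence proof for a combined trust-region and line-search algorithm subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Tong and Zhou for their bound-constrained trust-region method with backtracking. If the objective is continuously differentiable, its initial level set is compact, the Hessian approximations are bounded, and the threshold for enlarging the radius satisfies $\eta_2<1$, then the scaled gradients tend to zero. The proof needs no lower bound on the Armijo steplength or on the radius, and no preliminary $\liminf$ theorem. The original statement also admits $\eta_2=1$. An example shows that it is false for that value.

*Key words:* bound constraints, affine scaling, trust-region method, backtracking, global convergence.

## 1. Introduction

This paper concerns the convergence of a trust-region method for the problem

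$$\text{minimize } f(x)\quad\text{subject to } l\le x\le u, \tag{1.1}$$

where $f$ is continuously differentiable and $l<u$ are vectors whose entries may be infinite. Write $X=\{x\in R^n\mid l\le x\le u\}$ and $X^0=\{x\in R^n\mid l<x<u\}$.

Coleman and Li [3] treated (1.1) by a diagonal scaling $D(x)$ that keeps the bounds out of the trust-region subproblem. For unconstrained problems, Nocedal and Yuan [8] proposed backtracking along a rejected trial step, and Gertz [5] studied a related method with a Wolfe search. Tong and Zhou [12] joined the methods of [3] and [8]. Their main result [12, Theorem 4.2] is

$$\lim_{k\to\infty}\|D(x_k)\nabla f(x_k)\|=0. \tag{1.2}$$

Classical trust-region proofs, such as that of Shultz, Schnabel and Byrd [11], use the fact that a rejected step leaves the iterate fixed. So do the concise analysis in [4], which ties the radius to the gradient, and the recent framework in [10]. With backtracking, every step moves the iterate. To handle this, [12] bounds from below the radius, two model steplengths, the directional derivative and the Armijo steplength. It then proves a $\liminf$ theorem by cases, taking one case from [3], and returns to [3] to finish the proof of (1.2).

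None of these lower bounds is needed. Near a nonstationary point, both kinds of iteration satisfy

$$\|x_{k+1}-x_k\|\le\kappa(f_k-f_{k+1}),\qquad \Delta_{k+1}\le r_1\Delta_k+\kappa(f_k-f_{k+1}),$$

where $\Delta_k$ is the radius and $r_1<1$, however short the Armijo step may be. The first inequality makes a nonstationary accumulation point the limit of the whole sequence. The second then gives $\Delta_k\to0$, which the radius update forbids. This proves (1.2) for $f\in C^1$, where [12] assumes $C^2$, given a compact level set, bounded Hessian approximations and $\eta_2<1$. The last condition is missing from [12] and cannot be omitted.

The ingredients have known sources. The two estimates in Lemma 4.1 are forms of estimates from [3] and [8], and are proved here in full. Trapping the iterates by comparing distance travelled with decrease in $f$ is classical [11], and also underlies [1] and [7]. Controlling the radii through the successful iterations goes back at least to Powell [9]. Our contribution is to combine these ideas so that the length of the backtracking step never has to be estimated. The only outside result we use is the standard optimality condition for a quadratic on a ball.

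Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the proof, and Section 5 treats $\eta_2=1$.

All norms are Euclidean or spectral. A subscript $k$ denotes evaluation at $x_k$, as in $f_k=f(x_k)$.

## 2. Preliminaries

Let $g=\nabla f$. For $x\in X$, the diagonal matrix $D(x)$ is defined by

$$D(x)_{ii}=\begin{cases}(u_i-x_i)^{1/2},& g_i(x)<0,\ u_i<\infty,\\ (x_i-l_i)^{1/2},& g_i(x)\ge0,\ l_i>-\infty,\\ 1,&\text{otherwise.}\end{cases}$$

Put $\chi(x)=\|D(x)g(x)\|$. The equation $\chi(x)=0$ restates the KKT conditions for (1.1). The matrix $D$ is locally bounded on $X$, and $D_{ii}$ can jump only where $g_i=0$. Hence $\chi$ is continuous on $X$.

Given $x_k\in X^0$ and a symmetric matrix $H_k$, let $G_k$ be the diagonal matrix with entries $|(g_k)_i|$, and let $C_k=D_k^{-1}G_kD_k^{-1}\succeq0$. The subproblem is

$$\text{minimize }\ \psi_k(s)=g_k^Ts+\tfrac12s^T(H_k+C_k)s\quad\text{subject to }\ \|D_k^{-1}s\|\le\Delta_k. \tag{2.1}$$

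With $\hat s=D_k^{-1}s$, $\hat g_k=D_kg_k$ and $\hat B_k=D_kH_kD_k+G_k$, we have $\psi_k(s)=\hat g_k^T\hat s+\frac12\hat s^T\hat B_k\hat s$ and $\|\hat g_k\|=\chi_k$.

**Proposition 2.1** (see [6]). *Let $\hat B$ be symmetric and $\Delta>0$. If $\hat s$ minimizes $\hat g^Tv+\frac12v^T\hat Bv$ over $\|v\|\le\Delta$, then for some $\lambda\ge0$ the matrix $A=\hat B+\lambda I$ is positive semidefinite and $A\hat s=-\hat g$.*

Following [12, Section 3, Remark 1], we also allow *inexact solutions* of (2.1). These are the vectors $s$ with $\|D_k^{-1}s\|\le\Delta_k$ and

$$-g_k^Ts\ge\tfrac12\chi_k\min\Big\{\Delta_k,\frac{\chi_k}{2\|\hat B_k\|}\Big\}. \tag{2.2}$$

Strict feasibility is kept by stepping back. Fix $\theta_l\in(0,1)$. A *damped step along $v$ with limit $T$* is a vector $\theta\tau v$, where $\tau$ minimizes $\psi_k(tv)$ over $\{t\in[0,T]\mid x_k+tv\in X\}$, and $\theta\in[\theta_l,1]$ is chosen so that $x_k+\theta\tau v\in X^0$.

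## 3. Combining algorithm

**Algorithm 3.1** (Tong and Zhou [12])

*Step 0.* Choose $x_0\in X^0$, $\beta,\mu\in(0,1)$, $0<\eta_1<\eta_2\le1$, $0<r_1<1\le r_2$, $0<\Delta_0\le\Delta_{\max}$ and a symmetric $H_0$. Set $k=0$.

*Step 1.* Stop if $\chi_k=0$.

*Step 2.* Find an exact or inexact solution $s_k$ of (2.1), and put $p_k=-D_k^2g_k/\chi_k$. Form a damped step along $s_k$ with limit $1$ and a damped step along $p_k$ with limit $\Delta_k$.

*Step 3.* Let $d_k$ be one of these two steps with the least value of $\psi_k$.

*Step 4.* Compute
$$\rho_k=\frac{f_k-f(x_k+d_k)-\frac12d_k^TC_kd_k}{-\psi_k(d_k)}.$$
If $\rho_k\ge\eta_1$, accept the step: set $x_{k+1}=x_k+d_k$ and go to Step 6.

*Step 5.* Set $x_{k+1}=x_k+\beta^{i_k}d_k$, where $i_k$ is the least positive integer for which
$$f_k-f_{k+1}\ge-\mu g_k^T(x_{k+1}-x_k). \tag{3.1}$$
Choose $\Delta_{k+1}\in(0,r_1\Delta_k]$ and go to Step 7.

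*Step 6.* If $\rho_k<\eta_2$, choose $\Delta_{k+1}\in[r_1\Delta_k,\Delta_k]$. Otherwise set $\Delta_{k+1}=\min\{r_2\Delta_k,\Delta_{\max}\}$.

*Step 7.* Choose a symmetric $H_{k+1}$, increase $k$ by one and return to Step 1.

**Remarks**

1. We have dropped three restrictions of [12] that we do not use: $\mu<1/2$, a rate at which $\theta$ approaches $1$, and $\Delta_{k+1}\ge\|x_{k+1}-x_k\|$ in Step 5. The stopping tolerance is zero, since (1.2) concerns infinite runs. Every infinite run of the algorithm in [12] is therefore covered.

2. Since $\|D_k^{-1}p_k\|=1$, every iteration satisfies $\|d_k\|\le\|D_k\|\Delta_k$. Also $0<\Delta_k\le\Delta_{\max}$.

## 4. Global convergence for Algorithm 3.1

We use the following assumptions, the third only for the last assertion of Theorem 4.1.

**AS.1** $f\in C^1(X)$.

**AS.2** The sequence $\{H_k\}$ is bounded.

**AS.3** The set $L=\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

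The two lemmas concern a single iteration with $x_k\in X^0$ and $\chi_k>0$. In both, $M\ge1$ is any number such that

$$\max\{1/\chi_k,\ \|g_k\|,\ \|D_k\|,\ \|\hat B_k\|,\ \Delta_k\}\le M, \tag{4.1}$$

and $c=\theta_l^2/(4M^5)$. The first lemma describes the trial step.

**Lemma 4.1** *We have*
$$-\psi_k(d_k)\ge c\Delta_k,\qquad -g_k^Td_k\ge c\|d_k\|. \tag{4.2}$$

*Proof.* We omit the index $k$. Put $t=\Delta/M^3$, so that $t\le\Delta$ and $tM\le\chi$. If the step $tp$ moves coordinate $i$ toward a finite bound, it covers the fraction $t|g_i|/\chi\le1$ of the distance to that bound. Thus $x+tp\in X$, and the damped step $\theta\tau p$ has

$$\psi(\tau p)\le\psi(tp)\le-t\chi+\tfrac12Mt^2\le-\tfrac12t\chi\le-\frac{\Delta}{2M^4}.$$

Since $g^Tp<0$ and $\theta\le1$, Step 3 gives $\psi(d)\le\psi(\theta\tau p)\le\theta^2\psi(\tau p)\le-c\Delta$.

The second inequality is preserved when a vector is multiplied by a nonnegative number, so we need only check it for $p$ and $s$. For $p$ we have $-g^Tp=\chi\ge1/M\ge\|p\|/M^2$. For $s$, since $\|s\|\le M\|\hat s\|$, it suffices to show that $-g^Ts\ge\|\hat s\|/(4M^4)$.

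For an inexact solution this holds because the right side of (2.2) is at least $\Delta/(4M^4)$. For an exact solution, take $A$ and $\lambda$ from Proposition 2.1. Then

$$\chi^2=\|A\hat s\|^2\le\|A\|\,\hat s^TA\hat s=\|A\|(-g^Ts).$$

Also, since $\lambda\hat s=-\hat g-\hat B\hat s$ and $\|\hat s\|\le M$,

$$\|A\|\|\hat s\|\le M\|\hat s\|+\|\hat g+\hat B\hat s\|\le\chi+2M^2\le3M^4\chi^2.$$

Together these give $-g^Ts\ge\|\hat s\|/(3M^4)$. □

The second lemma gives the two inequalities that accepted steps and backtracking steps have in common.

**Lemma 4.2** *The iteration is well defined, $x_{k+1}\in X^0$ and $f_{k+1}<f_k$. With $\kappa=c^{-1}\max\{M/\eta_1,\,r_2/\eta_1,\,1/\mu\}$,*

$$\|x_{k+1}-x_k\|\le\kappa(f_k-f_{k+1}), \tag{4.3}$$

$$\Delta_{k+1}\le r_1\Delta_k+\kappa(f_k-f_{k+1}). \tag{4.4}$$

*Proof.* By (4.2), $\psi_k(d_k)<0$, so $d_k\ne0$ and $g_k^Td_k<0$. Hence $\rho_k$ is defined and, since $\mu<1$, the search in Step 5 terminates. Convexity gives $x_{k+1}\in X^0$.

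If the step is accepted, then $C_k\succeq0$ and (4.2) give
$$f_k-f_{k+1}\ge\eta_1c\Delta_k,\quad\text{while}\quad\|x_{k+1}-x_k\|\le M\Delta_k,\quad\Delta_{k+1}\le r_2\Delta_k.$$
Otherwise (3.1) and (4.2) give
$$f_k-f_{k+1}\ge\mu c\|x_{k+1}-x_k\|,\quad\text{while}\quad\Delta_{k+1}\le r_1\Delta_k.$$
The remaining assertions follow in both cases. □

Some $M$ satisfies (4.1) at each iteration. Thus the algorithm either stops at a KKT point or generates an infinite sequence along which $f$ decreases. We can now prove the main result.

**Theorem 4.1** *Assume AS.1, AS.2 and $\eta_2<1$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1. Then every accumulation point of $\{x_k\}$ is a KKT point of (1.1). If AS.3 also holds, then*
$$\lim_{k\to\infty}\|D_kg_k\|=0.$$

*Proof.* Suppose that $x^*$ is an accumulation point with $\chi(x^*)>0$. Since $f_k$ decreases, $f_k\to f(x^*)$. The functions $\chi$ and $g$ are continuous, $D$ is locally bounded, and $H_k$ and $\Delta_k$ are bounded. So there are $r>0$ and a single $M$ for which (4.1) holds whenever $\|x_k-x^*\|<r$. Fix the corresponding $c$ and $\kappa$, and put

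$$e_k=\min\{\|x_k-x^*\|,\ r\}.$$

For every $k$ we have $e_{k+1}\le e_k+\kappa(f_k-f_{k+1})$. This follows from (4.3) if $e_k<r$, and from $e_{k+1}\le r$ if $e_k=r$. Thus $e_k+\kappa f_k$ is nonincreasing. It tends to $\kappa f(x^*)$ along a subsequence, and hence along the whole sequence. Therefore $e_k\to0$, that is, $x_k\to x^*$.

Now (4.2) and (4.4) hold for all large $k$. From (4.4) we get $\limsup\Delta_k\le r_1\limsup\Delta_k$. As the radii are bounded, $\Delta_k\to0$, and so $\|d_k\|\le M\Delta_k\to0$. By the mean value theorem, the continuity of $g$ at $x^*$, AS.2 and (4.2),

$$|1-\rho_k|=\frac{|f(x_k+d_k)-f_k-g_k^Td_k-\frac12d_k^TH_kd_k|}{-\psi_k(d_k)}\le\frac{o(\|d_k\|)}{c\Delta_k}\longrightarrow0. \tag{4.5}$$

Hence $\rho_k\ge\eta_2$ for all large $k$, and Step 6 gives $\Delta_{k+1}\ge\Delta_k>0$ from then on. This contradicts $\Delta_k\to0$, and proves the first assertion.

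Under AS.3 the iterates lie in the compact set $L$. The continuous function $\chi$ vanishes at all their accumulation points, so $\chi_k\to0$. □

The assumptions of [12] imply AS.1–AS.3. Theorem 4.1 therefore contains Theorems 4.1 and 4.2 of [12] for every $\eta_2<1$.

## 5. Counterexample for $\eta_2=1$

The remaining value $\eta_2=1$ is allowed in [12], but (1.2) can fail for it. Consider

$$\text{minimize }\ \tfrac12x^2\quad\text{subject to }\ x\ge0,$$

with

$$x_0=4,\quad H_k=0,\quad\Delta_0=\tfrac14,\quad\eta_1=r_1=\tfrac12,\quad\eta_2=1,\quad\theta=1.$$

Here $L=[0,4]$, and all the assumptions of [12] hold. We have $D_k=\sqrt{x_k}$, $C_k=1$ and $\psi_k(s)=x_ks+s^2/2$.

Solve (2.1) exactly. As long as $3\le x_k\le4$ and $\Delta_k\le1/4$, both damped steps equal $d_k=-\sqrt{x_k}\,\Delta_k$, and

$$1-\rho_k=\frac{|d_k|}{2x_k-|d_k|}\in\Big(0,\frac12\Big).$$

The step is accepted, and Step 6 permits $\Delta_{k+1}=\Delta_k/2$. With this choice, induction gives $\Delta_k=2^{-k-2}$, $|d_k|\le2^{-k-1}$ and $3+2^{-k}\le x_k\le4$. Thus $\|D_kg_k\|=x_k^{3/2}>5$ for all $k$.

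**Remark** The initial data in [12] include a constant $\Delta_{\min}\in(0,\Delta_0]$ that no step uses. Suppose the algorithm is modified so that Step 6, and optionally Step 5, raises the new radius to at least $\Delta_{\min}$. Then Theorem 4.1 holds for all $\eta_2\le1$.

Indeed, the proof of $x_k\to x^*$ does not use (4.4) and is unchanged. We finish with the usual Armijo argument (see [2, Proposition 1.2.1]). If $i_k\ge2$, then $v_k=(x_{k+1}-x_k)/\beta$ failed the Armijo test, so for large $k$
$$f(x_k+v_k)-f_k-g_k^Tv_k>(1-\mu)c\|v_k\|.$$
Since $v_k\to0$, this can happen only finitely often. Hence eventually $\|d_k\|\le\|x_{k+1}-x_k\|/\beta\to0$, and (4.5) applies. All late steps are then accepted, with $f_k-f_{k+1}\ge\eta_1c\Delta_{\min}$. This contradicts $f_k\to f(x^*)$.
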